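# Network Clocks in Quadratic Time: A Faster Exact Algorithm and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network clock is a partition of a timeline into the discrete steps of a diffusion process. DiTursi, Katsios and Bogdanov showed that the clock of maximum likelihood under the independent cascade model can be found in time quartic in the number $|\mathbb X|$ of activations. We ask: *How far can this running time be reduced?*

We give an exact algorithm that uses $O(N^2)$ arithmetic operations, where $N$ counts activations and exposures along edges. After reading the input, it also uses only $O(|\mathbb X|^3)$ operations. We match both exponents with conditional lower bounds. Unless satisfiability of nondeterministic branching programs can be decided exponentially faster than by exhaustive search, no algorithm runs in time $O(N^{2-\varepsilon})$, even for one cascade on a forest of stars. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm runs in time $O(|\mathbb X|^{3-\varepsilon})$ on dense networks. Both lower bounds allow additive error $N^{-4}$ in the log-likelihood. The model probabilities are part of the input: they are inverse polynomial in the first bound, and the spontaneous activation probability is exponentially small in the second.

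## I. Introduction

The independent cascade (IC) model advances in rounds, whereas recorded cascades carry wall-clock times. DiTursi, Katsios and Bogdanov [1] proposed to choose the rounds by maximum likelihood and called this the optimal clock problem (OC). Their exact dynamic program takes $O(|\mathbb X|T^3)$ time on a timeline of length $T$, which is $O(|\mathbb X|^4)$ in general. For large data they use a greedy heuristic with no guarantee. *Could an exact algorithm be nearly linear, and if not, what is the best exponent?*

The obstacle comes from the IC likelihood itself. Put $\theta=1-p_n$, where $p_n$ is the propagation probability. A node with a large number $c$ of contagious neighbors is activated with log-likelihood close to $-\theta^c$. The count $c$ is a sum of two parts, one determined by each end of the preceding interval. So $\theta^c$ is a *product* of a function of one cut and a function of the next.

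These functions are monotone, and that is what makes a quadratic algorithm possible. However, a clock can be forced to repeat a cut, in mirror image, two intervals later. Summing the products over all four orientations of two cuts cancels their monotone parts and leaves an arbitrary inner product. A sequence of such inner products simulates a branching program.

This work makes three contributions:

1. We solve OC exactly in $O(N+T\min\{N,T|\mathbb X|\})$ arithmetic operations (Theorem 3).
2. Under a branching program hypothesis, we rule out time $O(N^{2-\varepsilon})$ for one cascade with inverse polynomial probabilities. More generally, for each $\gamma\in(0,1]$ we rule out time $O(N^{1+\gamma-\varepsilon})$ even when $p_n\ge N^{-\gamma}$ (Theorem 2).
3. We reduce triangle detection on $n$ vertices to OC with $O(n\log^2 n)$ activations and an exponentially small spontaneous activation probability. Under the Boolean matrix multiplication (BMM) conjecture, the exponent 3 in $|\mathbb X|$ is therefore optimal for combinatorial algorithms (Corollary 1).

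## II. Problem formulation and complexity

### A. Preliminaries

We use the model of [1]. The input consists of a directed graph $G(V,E)$, a set $\mathbb X$ of cascades on the times $1,\dots,T$, and probabilities $p_e,p_n\in(0,1)$ of spontaneous and neighbor activation. A cascade activates each node at most once. As in [1], $|\mathbb X|$ is the total number of activations.

An *exposure* is a cascade together with an edge $(u,v)$ such that $u$ is activated and $v$ is activated later or never. We then call $u$ a *parent* of $v$ in that cascade. Let $N$ be the number of activations plus the number of exposures. We assume that the exposures are listed, which takes one scan of the edges leaving active nodes. Write
$$\theta=1-p_n,\qquad \lambda=-\ln\theta,\qquad \mu=-\ln(1-p_e),\qquad \Gamma=\ln(1/p_e),$$
$$g(c)=\Gamma+\ln\bigl(1-(1-p_e)\theta^c\bigr).$$
The function $g$ is increasing, with $g(0)=0$, $g(1)\ge\ln(p_n/p_e)$ and $g\le\Gamma$.

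### B. Clocks and their likelihood improvement

A clock $\Delta$ partitions the timeline into $f$ intervals by placing *cuts* between consecutive times. Its improvement $I(\Delta)$ is its log-likelihood minus that of the one-interval clock.

Suppose $v$ is activated in interval $i$ of a cascade. Let $c$ of its parents lie in interval $i-1$, and let $c'$ lie in earlier intervals. We call the latter *stale*, since their attempts to activate $v$ failed. The node contributes
$$g(c)-\lambda c'-\mu(i-1) \tag{1}$$
to $I(\Delta)$. A node that is never activated contributes $-\lambda c'-\mu(f-1)$, where $c'$ counts its parents before the last interval. As in [1, Eq. 5], a node contributes nothing after its activation. We write $J(\Delta)$ for $I(\Delta)$ with the $\mu$ terms omitted.

**Definition 1. [Optimal clock problem (OC)]** Find a clock maximizing $I$. A clock is *near-optimal* if its improvement is within $N^{-4}$ of the maximum.

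Our reductions pass through the following problem.

**Definition 2. [Chain problem]** Let $m=nw\ge2$. View $z\in\{0,\dots,m-1\}$ as an *index* $\lfloor z/w\rfloor$ and a *state* $z\bmod w$. For $\ell=1,\dots,L$ we are given maps
$$a_\ell,b_\ell:\{0,\dots,m-1\}\to\{-U,\dots,U\}^d,\qquad U=\lfloor\sqrt d\rfloor.$$
A *chain* is a sequence $z_1,\dots,z_{L+1}$ in which $z_\ell$ and $z_{\ell+2}$ always have the same index. Find a chain of maximum *value* $\sum_\ell\langle a_\ell(z_\ell),b_\ell(z_{\ell+1})\rangle$.

### C. Encoding chains in clocks

We first show that a steadily increasing function is close to a short sum of powers of $\theta$ with monotone exponents.

**Lemma 1.** *Let $K\ge1$ and $m\ge2$ be integers, and let $p_n=1/(64mK)$. Let $f:\{0,\dots,m-1\}\to[\frac54,\frac{11}4]$ have all increments in $[\frac1{2m},\frac3{2m}]$. There are functions $P_1,\dots,P_K$ with positive integer values of size $O(mK^2)$ such that*
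$$0\le P_j(q)-P_j(q+1)\le114K,\qquad 0\le\frac{f(q)}4-\sum_{j=1}^K\theta^{P_j(q)}\le2^{-K}.$$
*They can be computed in time $m(K+\log m)^{O(1)}$.*

*Proof.* Note that $32mK\le1/\lambda\le64mK$. Put $f_0=f$. For $j=1,\dots,K$, let $P_j(q)$ be any integer within distance 1 of
$$x_j(q)=\lambda^{-1}\ln\bigl(2^{j+2}/f_{j-1}(q)\bigr),$$
and put $f_j=2f_{j-1}-2^{j+2}\theta^{P_j}$.

We have $2^{j+2}\theta^{P_j}=f_{j-1}\theta^{P_j-x_j}$. So while $f_{j-1}\in[1,3]$, we have $|f_j-f_{j-1}|\le6p_n$. By induction, $|f_j-f|\le1/(8m)$ for all $j\le K$. Each $f_j$ therefore has values in $[1,3]$ and increments in $[\frac1{4m},\frac7{4m}]$.

It follows that $\ln(f_j(q+1)/f_j(q))\in[\frac1{13m},\frac7{4m}]$, and hence
$$2<x_j(q)-x_j(q+1)\le112K.$$
Also $1<x_j(q)\le64mK(K+2)$. These give the stated bounds on $P_j$. Telescoping gives $f/4-\sum_j\theta^{P_j}=2^{-K-2}f_K$, which proves the error bound. The freedom in choosing $P_j$ means that $O(K+\log m)$ bits of precision suffice. ∎

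**Theorem 1.** *Every chain instance can be transformed into an OC instance in which each near-optimal clock encodes a chain of maximum value. The instance has one cascade, which activates every node. For some $K=O(\log(mdL))$, it has $p_n=1/(64mK)$ and $N=O(mdL^3K^4)$, and it is built in time $NK^{O(1)}$. We can additionally require either of the following:*

*(a) $G$ is a forest of stars, and $p_e$ is any prescribed value at most $N^{-7}$;*

*(b) $|\mathbb X|=O((m+d)L^2K^2)$ and $\ln(1/p_e)=O(dLK^2)$.*

*Proof.* Put $M=mU$, and let $K$ be the least positive integer with
$$2^K\ge2^{18}M^2L^2dK^2. \tag{2}$$
Set $p_n=1/(64mK)$. Choose an integer $D$ such that $\rho=\theta^D$ lies in $[2^{-K-1},2^{-K}]$. Then $22mK^2\le D=O(mK^2)$. Put
$$\delta=\frac1{4M},\qquad \kappa=\frac{\rho\delta^2}2,\qquad Y=8LdK^2.$$

The construction uses a multiplicity $W$. In case (a), take $W=12Y$. In case (b), take $W=1$ and $p_e=N^{-7}2^{-18Y}$. The graph will not depend on $p_e$ and will satisfy $N\ge1/p_n$. Thus in both cases
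$$g(1)\ge1,\qquad Wg(1)\ge12Y,\qquad W\le12Y. \tag{3}$$

**Timeline.** There are $5L+1$ *regions*. For $0\le t\le m$, let $(r,t)$ denote the time $(r-1)m+t+1$. Region $r$ runs from $A_{r-1}=(r,0)$ to $A_r=(r,m)$. Its cut position $q\in\{0,\dots,m-1\}$ lies between $(r,q)$ and $(r,q+1)$. The mirror position is $\bar q=m-1-q$. Observe that
$$t\le\bar q\iff m-t>q. \tag{4}$$

A clock is *framed* if it has exactly one cut $q_r$ in each region $r$. In that case $(r,t)$ belongs to interval $r$ if $t\le q_r$, and to interval $r+1$ otherwise. We say that position $q$ in region $r$ *stores* $q$ if $r\equiv1,2\pmod4$, and stores $\bar q$ otherwise.

For $1\le r\le5L-2$ we *link* regions $r$ and $r+2$. If $5\nmid r$, let $\Theta_r=\{1,\dots,m-1\}$. If $5\mid r$, let $\Theta_r$ consist of the multiples of $w$ in that range. A framed clock is *regular* if, for every link and every $t\in\Theta_r$,
$$t\le q_r\iff t\le\bar q_{r+2}.$$
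For $5\nmid r$, this says that the two regions store the same element. For $5\mid r$, it says that they store elements with the same index.

Call regions $5\ell-4,\dots,5\ell$ *stage* $\ell$. In a regular clock they store
$$z_\ell,\ z_{\ell+1},\ z_\ell,\ z_{\ell+1},\ z_\ell$$
for a chain $z$, which is the chain that the clock encodes. Every chain arises in this way. The cut in the last region is free.

**Nodes.** Each node is either a *seed*, which has no incoming edges, or a *probe*, whose parents are seeds. Seeds contribute zero to $J$. We specify a probe by its activation time and the multiset of its parents' times.

In case (a), each parent is a new seed. In case (b), probes share seeds: at each time we create only as many as any single probe needs. This choice does not affect $J$. There are four types of probes.

*Frame probes.* For each region $r$, create $16LmW$ probes at $A_r$, each with one parent at $A_{r-1}$. Such a probe scores $g(1)$ if the region has exactly one cut, and at most zero otherwise.

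*Link probes.* For each link and each $t\in\Theta_r$, create $W$ copies of the following group of four probes, each with one parent:

- two probes at $(r+2,m-t)$, with parent at $(r,t)$;
- one probe at $A_r$, with parent at $(r,t)$;
- one probe at $(r+2,m-t)$, with parent at $A_{r+1}$.

*Product probes.* Fix a stage $\ell$, a coordinate $k\le d$ and a sign $\sigma=\pm1$. For a region $r$ of the stage and a position $q$ storing $z$, define
$$h_r(q)=\begin{cases}\sigma\,a_\ell(z)_k&\text{in the first, third and fifth regions,}\\-\sigma\,b_\ell(z)_k&\text{in the second and fourth regions.}\end{cases}$$
Let $u(q)=(2q-m+1)/(2m)$, so that $u(\bar q)=-u(q)$. Put
$$\alpha_r=2+u+\delta h_r,\qquad \beta_r=2-u+\delta h_r.$$

Let $r$ be one of the first four regions of the stage. Since $|\delta h_r|\le1/(4m)$, Lemma 1 applies to $\alpha_r$ and gives nonincreasing exponents $P_i$. Applied to $\beta_{r+1}$ with the order of positions reversed, it gives nondecreasing exponents $P'_j$. For every $i,j\le K$, create a probe at $A_{r+1}$ with

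- $P_i(t-1)-P_i(t)$ parents at $(r,t)$, for $1\le t<m$;
- $D+P_i(m-1)+P'_j(0)$ parents at $A_r$;
- $P'_j(t)-P'_j(t-1)$ parents at $(r+1,t)$, for $1\le t<m$.

Under a framed clock, the number of its parents in the preceding interval is
$$c=D+P_i(q_r)+P'_j(q_{r+1}). \tag{5}$$
Its stale parents are those at $(r,t)$ with $t\le q_r$. There are $Y$ product probes in total.

*Balancers.* These make the total penalty for stale parents constant. Given a region $r'$ and a multiset $B$ with elements in $\{1,\dots,m-1\}$, a balancer is a probe at $A_{r'+1}$. It has $2D$ parents at $A_{r'}$, and one parent at $(r',m-t)$ for each $t\in B$. Under a framed clock it has $c\ge2D$. By (4), the parent for $t$ is stale exactly when $t>\bar q_{r'}$.

For each link, create $W$ balancers with $r'=r+2$, where $B$ contains every element of $\Theta_r$ twice.

For each product probe, create one balancer, where $B$ contains $t$ once for each parent at $(r,t)$ with $1\le t<m$. Take $r'=r+2$ if $r$ is first or second in its stage, and $r'=r-2$ otherwise. In a regular clock $\bar q_{r'}=q_r$, so the product probe and its balancer together have exactly $|B|$ stale parents.

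**Size.** There are $O(L^2mW)$ frame and link probes. There are at most $2Y+5LW$ other probes, each with $O(mK^2)$ parents. Hence $N=O(mdL^3K^4)$. In case (b), we need $O(mK^2)$ seeds at each $A_r$ and at most $114K$ at any other time. This gives the bound on $|\mathbb X|$.

Conversely, $N\ge T$ and $N\ge YD\ge176mLdK^4$. Minimality of $K$ gives $\rho>2^{-20}/(M^2L^2dK^2)$. Since $U^2\le d$,
$$\kappa=\frac{\rho}{32M^2}>\frac{2^{-25}}{m^4L^2d^3K^2}>16N^{-4}. \tag{6}$$
In particular, $p_e\le\rho$.

**Score of a link.** Consider a framed clock and a link group for $t$. Let $\xi$ and $\zeta$ be the indicators of $t\le q_r$ and $t\le\bar q_{r+2}$. Charge to the group the penalties of the two corresponding parents in one of the link's $W$ balancers. Formula (1) gives:

| $(\xi,\zeta)$ | First two probes | Third | Fourth | Balancer penalty |
|---|---|---|---|---|
| $(0,0)$ | $2g(1)$ | $0$ | $0$ | $-2\lambda$ |
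| $(1,1)$ | $-2\lambda$ | $g(1)$ | $g(1)$ | $0$ |
| $(0,1)$ | $-2\lambda$ | $0$ | $g(1)$ | $0$ |
| $(1,0)$ | $-2\lambda$ | $g(1)$ | $0$ | $-2\lambda$ |

The group scores exactly $2g(1)-2\lambda$ when $\xi=\zeta$, and at least $g(1)$ less otherwise.

**Score of a regular clock.** The frame probes, the link groups and the remaining stale penalties have the same total for all regular clocks. Only the terms $g(c)$ of product probes and balancers can vary.

For $0\le x\le\frac12$ we have $-x-x^2\le\ln(1-x)\le-x$. Together with $p_e\le\rho$, this gives
$$|g(c)-\Gamma+\theta^c|\le2\rho^2\quad(c\ge D),\qquad |g(c)-\Gamma|\le2\rho^2\quad(c\ge2D). \tag{7}$$
For fixed $\ell,k,\sigma,r$, equation (5) and Lemma 1 give
$$\Bigl|\sum_{i,j}\theta^c-\frac\rho{16}\,\alpha_r(q_r)\beta_{r+1}(q_{r+1})\Bigr|\le2\rho\,2^{-K}. \tag{8}$$

Write $a=a_\ell(z_\ell)_k$, $b=b_\ell(z_{\ell+1})_k$, $\hat a=2+\sigma\delta a$ and $\hat b=2-\sigma\delta b$. At the five cuts of the stage, $u$ takes values of the form $x,y,-x,-y,x$. The four products $\alpha_r\beta_{r+1}$ therefore sum to
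$$(\hat a+x)(\hat b-y)+(\hat b+y)(\hat a+x)+(\hat a-x)(\hat b+y)+(\hat b-y)(\hat a-x)=4\hat a\hat b.$$
Summing over the two signs gives $32-8\delta^2ab$. By (7) and (8), this enters $J$ with coefficient $-\rho/16$, so it contributes a constant plus $\kappa ab$.

By (3) and (2), the errors in (7) and (8) total at most
$$2\rho^2(2Y+5LW)+16Ld\rho2^{-K}\le126LY\rho2^{-K}\le\kappa/8. \tag{9}$$
Thus there is a constant $C$ such that every regular clock $\Delta$, encoding a chain $z$, satisfies
$$|J(\Delta)-C-\kappa\cdot\mathrm{value}(z)|\le\kappa/8. \tag{10}$$

**Other clocks are worse.** Fix a regular clock. A product probe or its balancer has at most $114Km$ stale parents, which cost less than 4. Its term $g(c)$ is at least $\Gamma-1$. No probe ever scores more than $\Gamma$, so another clock can gain at most $10Y$ on these $2Y$ probes. By (7) and (9), it can gain at most 1 on the terms $g(c)$ of the link balancers.

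A framed clock that is not regular gains nothing on frame probes or link groups. On some link it loses at least $Wg(1)\ge12Y$.

An unframed clock loses at least $16LmWg(1)$ on frame probes. There are at most $5LmW$ link groups, and on each it gains at most $4g(1)-(2g(1)-2\lambda)\le3g(1)$. Its net loss on these two types is at least $LmWg(1)\ge12Y$.

In both cases, $J$ is below that of the regular clock by at least $2Y-1\ge1$.

**Conclusion of the proof.** Chain values are integers. By (10), a regular clock encoding a suboptimal chain is at least $3\kappa/4$ below the maximum of $J$. With (6), we obtain:

> $(\ast)$ Every clock within $2N^{-4}$ of the maximum of $J$ is regular and encodes a chain of maximum value.

Finally, $0\le J-I\le\mu|V|T\le2p_eN^2\le N^{-4}$ for every clock. So $(\ast)$ applies to every near-optimal clock. ∎

Every seed is activated strictly before its probes, so the theorem also holds for undirected networks.

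### D. Lower bounds for OC

A nondeterministic branching program is a layered graph with a start node in the first layer and an accepting node in the last. Each transition between layers reads one variable, and each of its edges is labeled 0 or 1. An assignment is accepted if the edges consistent with it contain a path from the start node to the accepting node. Let $\nu$ be the number of variables, and let $S\ge\nu$ bound the length and the width.

**Hypothesis. [Branching program hypothesis (BPH)]** For no $\varepsilon>0$ can satisfiability of such programs be decided in time $2^{(1-\varepsilon)\nu}S^{O(1)}$.

This is a weak form of the hypotheses introduced by Abboud, Hansen, Vassilevska Williams and Williams [2]. By Barrington's theorem [3], its failure would give an exponential speedup for satisfiability of all bounded fan-in circuits of depth $o(\nu)$.

**Theorem 2.** *Assume BPH, and fix $\gamma\in(0,1]$ and $\varepsilon>0$. No algorithm finds a near-optimal clock in time $O(N^{1+\gamma-\varepsilon})$, even for one cascade that activates all nodes of a forest of stars, with $p_n\ge N^{-\gamma}$ and $p_e=N^{-7}$.*

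On these instances $N\le2|\mathbb X|$, so the case $\gamma=1$ also excludes time $O(|\mathbb X|^{2-\varepsilon})$.

*Proof.* We may assume $\varepsilon<\gamma$ and that $\nu$ is large. Given a program, select two disjoint sets of $h=\lfloor\gamma\nu/(1+\gamma)\rfloor$ variables. Insert identity transitions so that the first set is read only at odd transitions and the second only at even transitions. The program now has $L=O(S)$ transitions and width $w\le S$.

For each assignment to the other $\nu-2h$ variables, form a chain instance with $n=2^h$ and $d=w$. The index of $z_\ell$ is an assignment to the first set when $\ell$ is odd, and to the second when $\ell$ is even. Its state is a node of layer $\ell$.

Let $a_\ell(z)$ be the indicator vector of the successors of that node under the assignment, and let $b_\ell(z)$ be the unit vector of the state of $z$. In the first transition keep only edges from the start node, and in the last keep only edges into the accepting node. A chain has value at most $L$, with equality exactly when it describes an accepted assignment and an accepting path.

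Apply Theorem 1(a) to all these instances. They share the same $K$ and $p_n$. Place them on consecutive disjoint parts of one timeline, as a single cascade on the disjoint union of their graphs. Add isolated active nodes, if needed, until the total size $N$ is at least $p_n^{-1/\gamma}$. Since $h/\gamma\le\nu-h$, we have
$$N\le2^{\nu-h}S^{O(1)}\le2^{\nu/(1+\gamma)}S^{O(1)}.$$
Set $p_e=N^{-7}$, which is admissible for every part.

The score $J$ is the sum of the scores of the parts, and each of these depends only on the cuts inside that part. As before, $0\le J-I\le N^{-4}$. A near-optimal clock is therefore within $2N^{-4}$ of the maximum of $J$ on every part. By $(\ast)$, it encodes a best chain in every part.

Checking whether one of these chains has value $L$ decides satisfiability. The assumed algorithm would do so in total time $2^{(1-\varepsilon/(1+\gamma))\nu}S^{O(1)}$, contradicting BPH. ∎

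**Corollary 1. [Dense networks]** *Triangle detection on $n$ vertices reduces, in time $n^2\log^{O(1)}n$, to finding a near-optimal clock for one cascade with $|V|=|\mathbb X|=O(n\log^2n)$ and $\ln(1/p_e)=O(n\log^2n)$.*

*Proof.* Assume $n\ge6$, and let $H_i$ be row $i$ of the adjacency matrix. Take $L=w=1$ and $d=2n$, so that $U^2\ge n$. With $e_j$ the $j$th unit vector, set
$$a_1(i)=(H_i,\,UH_i),\qquad b_1(j)=(H_j,\,Ue_j).$$
The value of $(i,j)$ is $U^2H_{ij}$ plus the number of common neighbors of $i$ and $j$. It exceeds $U^2$ exactly when $ij$ is an edge of a triangle. Apply Theorem 1(b). ∎

Vassilevska Williams and Williams [4] showed that a truly subcubic combinatorial algorithm for triangle detection yields one for BMM. The BMM conjecture says that none exists, where "combinatorial" has its usual informal meaning of avoiding fast algebraic matrix multiplication. The conjecture thus excludes combinatorial time $O(|\mathbb X|^{3-\varepsilon})$ for OC. The optimal clocks in this reduction have only seven intervals.

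## III. A matching algorithm for optimal clock detection

We keep the states of the dynamic program in [1], but evaluate all transitions across a given cut in one sweep. Table I compares the resulting bounds with those of Section II.

| Setting | DP of [1] | Theorem 3 | Excluded running time |
|---|---|---|---|
| In terms of $N$ | $O(N^4)$ | $O(N^2)$ | $O(N^{2-\varepsilon})$, under BPH |
| One cascade activating all $n$ nodes | $O(n^4)$ | $O(n^3)$ | Combinatorial $O(n^{3-\varepsilon})$, under the BMM conjecture |

*Table I. Bounds for OC when the probabilities are part of the input.*

**Theorem 3.** *Given $\lambda$, $\mu$ and a table of $g$, an optimal clock can be found with $O(N+T\min\{N,T|\mathbb X|\})$ arithmetic and word operations, where $T\le|\mathbb X|$ is the number of distinct activation times. For every fixed $c$, integers of length logarithmic in the input size suffice for additive error $N^{-c}$.*

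*Proof.* By the formulas of Section II-B, merging an interval without activations into a neighbor never lowers $I$. We may therefore discard times without activations. For each activation, list the distinct times of its parents in order, with multiplicities. Bucket sorting builds these lists in $O(N)$ time. Their total length is at most $\min\{N,T|\mathbb X|\}$.

Let $n_s$ be the number of node–cascade pairs not activated before time $s$. The $\mu$ terms of $I$ amount to a charge of $\mu n_s$ for each interval start $s>1$. Let $o_s$ count the exposures whose parent is activated before $s$ and whose target is never activated.

Let $F(s,e)$ be the best score of a partition of $[1,e]$ whose last interval is $[s,e]$. Here the score includes the charges for interval starts and the terms $g(c)-\lambda c'$ of all activations up to time $e$. Then $F(1,e)=0$, and the optimum is $\max_s(F(s,T)-\lambda o_s)$.

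Fix $s>1$. For an activation $x$ at time $t_x\ge s$, let $c_x(b)$ count its parents in $[b,s-1]$. We have
$$F(s,e)=\max_{1\le b<s}H_e[b]-\mu n_s-\lambda\sum_{s\le t_x\le e}c_x(1), \tag{11}$$
where
$$H_e[b]=F(b,s-1)+\sum_{s\le t_x\le e}\bigl(g(c_x(b))+\lambda c_x(b)\bigr).$$
As a function of $b$, each summand is a nonincreasing step function. It can be added by one nonnegative addition to the prefix $[1,\tau]$ for each distinct parent time $\tau<s$. This gives Algorithm 1.

```
Algorithm 1: SWEEP
1  F(1,e) = 0 for all e
2  for s = 2,...,T:
3      H[b] = F(b,s-1) for all b < s
4      for e = s,...,T:
5          apply the prefix additions of the activations at time e
6          compute F(s,e) by (11) and record a maximizing b
7  backtrack from an s that maximizes F(s,T) - λ·o_s
```

It remains to maintain the maximum of $H$. Call $b$ *live* if $H[b]>H[b']$ for every $b'<b$. A nonnegative prefix addition never revives an index, and the last live index attains the maximum. We keep a linked list of the live indices, the gap between the value of each and that of its predecessor, and the value of the last one.

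To add $y$ to $[1,\tau]$, find the first live $b>\tau$. If there is none, increase the stored value by $y$. Otherwise, decrease the gap of $b$ by $y$. While the current gap is nonpositive, delete its index, add that gap to the next one, and continue there. If the deleted index was last, subtract its gap from the stored value instead.

Each index is deleted at most once for a given $s$. Finding the next live index under deletions is a union–find problem along a fixed path. When the tree of possible unions is known in advance, the algorithm of Gabow and Tarjan [5] performs $k$ operations on $T$ elements in $O(k+T)$ word operations. Each $s$ therefore costs $O(\min\{N,T|\mathbb X|\})$, which proves the time bound.

For finite precision, note that $I$ is a linear combination of $\lambda$, $\mu$ and values of $g$. The coefficients are integers whose absolute values have a sum polynomial in the input size. Round these numbers to a sufficiently fine inverse polynomial grid, keeping $\lambda\ge0$ and $g$ nondecreasing. Every clock's score changes by at most $N^{-c}/2$, and the algorithm solves the rounded problem exactly. ∎

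## IV. Related Work

OC and its quartic algorithm are due to DiTursi, Katsios and Bogdanov [1], with follow-up work in [6]. Magner, Kaminski and Bogdanov [7] still use the quartic algorithm as the exact baseline. They give a linear-time estimator of a ground-truth clock, with statistical guarantees on random graphs; it does not maximize the likelihood. We know of no earlier superlinear lower bound for a single clock. Our link group, which sets two long edges against two short ones, adapts the gadget used in [1] for NP-hardness with multiple clocks.

Künnemann, Paturi and Schneider [8] relate one-dimensional dynamic programs with low-rank transition costs to inner product problems. Alman, Turok, Yu and Zhang [9] study higher-dimensional analogues. Those results take the low-rank costs as input. In OC they must be produced from monotone neighbor counts, which is the purpose of Lemma 1 and the four orientations. Splitting the variables into two enumerated sets follows Williams [10], and its use for branching programs follows [2]. Discarding dominated indices under prefix additions is a standard dynamic programming device.

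Quadratic lower bounds have often been based on the Strong Exponential Time Hypothesis. Refutations of that hypothesis and of the Exponential Time Hypothesis were reported in 2026; see [11], [12]. Those hypotheses concern CNF formulas of bounded width, and we use neither. We know of no refutation of BPH. The reductions in Theorem 1 and Corollary 1 are unconditional.

## V. Conclusion

An optimal network clock can be computed with a number of operations quadratic in the size of the cascade data and, after reading the input, cubic in the number of activations. The first exponent is optimal under BPH. The second is optimal for combinatorial algorithms under the BMM conjecture. Our hard instances have probabilities that decrease with the input size, and they separate clocks by inverse polynomial differences in log-likelihood. The lower bounds do not address fixed probabilities or constant additive error.
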